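# Descartes' rule of signs and phantom epochs in population histories fitted to the sample frequency spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population size histories are often inferred by fitting a piecewise-constant model to the sample frequency spectrum (SFS). Bhaskar and Song proved that a history with $K$ epochs is identified by the expected SFS of $2K$ sequences. We ask what the fitted epochs mean when the true history has no epochs. We work with the exact expected SFS of at least $2K$ sequences ($4K-2$ if folded) under the neutral coalescent, in coalescent time. We show that every stationary point of the likelihood with $K$ distinct epochs either equals the true history or crosses it at least $2K-1$ times. Hence a continuous history with $q$ turning points, strictly monotone between them, produces at most $q/2$ fitted size changes in the wrong direction, and this is sharp. The dates of the changes are another matter. Suppose the history is monotone, and continuously differentiable near the present with nonzero present slope. Then maximum likelihood fits exist, but as $K\to\infty$ they do not converge to the truth. They converge to a single infinite staircase, however the sample size grows. The reciprocals of its change times have asymptotic spacing $2/\pi$, or $8/\pi$ for the folded SFS, whatever the history. The proofs combine total positivity with Müntz theory.

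## 1. Introduction

The sample frequency spectrum records how many polymorphic sites carry each possible number of mutant alleles in a sample. A common way to learn demography from it is to choose a number $K$ of epochs and maximize a composite likelihood over their sizes and dates. The fitted dates are then read as events in the history of the population. Whether such events are real can be contentious [5].

Myers, Fefferman and Patterson [11] showed that different histories can share the expected SFS at every sample size. Their example oscillates infinitely often near the present. Bhaskar and Song [2] excluded such behavior by restricting to piecewise-defined models, and obtained identifiability from a generalization of Descartes' rule of signs. Terhorst and Song [18] gave minimax lower bounds for noisy data, and Baharian and Gravel [1] constructed plausible histories with nearly equal spectra. Rosen, Bhaskar, Roch and Song [13] described the set of spectra of $K$-epoch models and explained why fitted parameters can run away to zero or infinity. Rosen, Scholten and Vinzant [14] determined how many steps are needed to reproduce a finite spectrum up to closure, with a counterpart for monotone step functions. These works do not locate the fitted history relative to a true history outside the model.

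In this paper, we ask what a $K$-epoch fit says about such a history, given the exact expected SFS and a sample as large as in [2]. The directions of the fitted changes turn out to be reliable when the truth is simple. A stationary fit to a monotone history is monotone, and a fit to a single smooth bottleneck cannot contain a second one (Theorems 4 and 5). The dates, however, can be stable and yet fictitious. For a monotone history with a continuous nonzero slope near the present, each date in the maximum likelihood fit converges as $K$ grows, and each fitted jump keeps a nonzero size (Theorem 6). The limiting dates obey a universal law (Theorem 7). For a diploid population of present size $N$, the $j$th oldest of them is asymptotically $\pi N/j$ generations ago.

The proofs have two ingredients. The first is a rule of signs for the entries of the SFS themselves. The argument of [2] counts zeros of a Laplace transform and so requires an exact match of spectra, whereas ours also applies to inexact fits. The second is an analysis of all monotone histories with the same spectra as the truth. We show that they agree at low frequencies in the variable $1/\tau$, where $\tau$ is coalescent time, and that they can have jumps as large as this agreement allows.

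Several ideas are borrowed. For an exact fit to a monotone history, our interlacing inequalities are those of the Markov–Krein theory of principal representations [9]. Counting zeros at a best approximation is a standard device for exponential sums [3]. The staircase is an analogue of the Friedrichs solution of an indeterminate Stieltjes moment problem [17], and the last step in the spacing law is a gap argument in the manner of Ingham [6].

Section 2 states the results, Section 3 proves them, and Section 4 discusses their scope.

## 2. Main results

### 2.1. Model and notation

We use Kingman's coalescent with neutral infinite-sites mutation. A pair of lineages coalesces at rate $1/\eta(t)$ at time $t$ in the past. All functions on $[0,\infty)$ are bounded and right-continuous, and a *history* is also positive and bounded away from zero.

As in [2, 11], put $\tau=\int_0^t dx/\eta(x)$ and let $f(\tau)=\eta(t)$ be the time-rescaled true history. Unless stated otherwise, time means $\tau$. Calendar time is recovered as $t=\int_0^\tau f$.

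Let $k_{n,b}(\tau)$ be the expected number of lineages at time $\tau$ with exactly $b$ descendants in a sample of size $n$. We treat two kinds of data together:

- *Unfolded:* $d=1$, $p=n-1$ and $k_b=k_{n,b}$.
- *Folded:* $d=2$, $p=\lfloor n/2\rfloor$ and $k_b=(k_{n,b}+k_{n,n-b})/(1+\delta_{b,n-b})$.

For any real function $h$, define $x(h)=(x_1(h),\dots,x_p(h))$ by
$$x_b(h)=\int_0^\infty k_b(\tau)h(\tau)\,d\tau .$$
Up to the mutation rate, $x(f)$ is the expected SFS. Let
$$\lambda_m=\binom m2,\qquad c_m(h)=\int_0^\infty h(\tau)e^{-\lambda_m\tau}d\tau,\qquad \Lambda=\{m\ge2: d\text{ divides }m\}.$$
The vectors $x(h)$ and $(c_m(h):m\in\Lambda,\ m\le n)$ are related by an invertible linear map [2, proofs of Lemma 1 and Theorem 12].

With infinitely many sites, maximizing the Poisson composite likelihood over histories $g$ means minimizing
$$D(g)=\sum_{b=1}^p\Big[x_b(f)\log\frac{x_b(f)}{x_b(g)}-x_b(f)+x_b(g)\Big].$$
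The multinomial likelihood has the same maximizers up to a constant factor in $g$. **We assume throughout that $p\ge 2K-1$**, that is, $n\ge2K$ for unfolded data and $n\ge4K-2$ for folded data.

**Definition 1 (Fits).** A *$K$-epoch history* $g$ takes the value $y_j>0$ on $I_j=[s_j,s_{j-1})$, where
$$\infty=s_0>s_1>\dots>s_K=0$$
and $y_j\ne y_{j+1}$. Thus epochs are numbered from the oldest. It is a *$K$-epoch fit* if $D$ is stationary in $(y_1,\dots,y_K,s_1,\dots,s_{K-1})$. A *maximum likelihood fit* minimizes $D$ over the set $\mathcal M_K$ of histories with at most $K$ epochs.

**Definition 2 (Sign changes).** For a function $h$, let $\sigma(h)$ be the supremum of the $q$ such that $h$ has strictly alternating signs at some $q+1$ increasing points. For a vector $v$, let $S^-(v)$ be the number of sign changes after deleting zeros. Let $S^+(v)$ be the largest number obtainable by assigning signs to the zeros.

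### 2.2. A rule of signs for the frequency spectrum

**Lemma 1 (Descartes' rule for the SFS).**

(a) *If $r\in\mathbb R^p$ is nonzero, then $\sum_b r_bk_b$ has at most $S^-(r)$ zeros in $(0,\infty)$, counted with multiplicity.*

(b) *If $h\not\equiv0$, then $S^-(x(h))\le\sigma(h)$. If also $x(h)=0$, then $\sigma(h)\ge p$.*

**Theorem 2 (Crossing theorem).** *Let $g$ be a $K$-epoch fit. Then $\sigma(h-g)\ge2K-1$ for every function $h\ne g$ with $x(h)=x(f)$. In particular, $g$ either equals $f$ or crosses it at least $2K-1$ times.*

When the model is correct, this strengthens the identifiability result for piecewise-constant histories in [2].

**Corollary 3 (No false local optima).** *Suppose $f\in\mathcal M_K$. Regard $D$ as a function of $y_1,\dots,y_K>0$ and $s_1>\dots>s_{K-1}>0$, with equal levels allowed. Then every local minimizer represents $f$.*

**Definition 3 (Misdirected changes).** A continuous history has *$q$ turning points* if these divide $[0,\infty)$ into $q+1$ intervals on which it is alternately strictly increasing and strictly decreasing. A jump of $g$ is *misdirected* if it occurs in the interior of one of these intervals and has the opposite direction to $f$ there.

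**Theorem 4 (Directions of fitted changes).** *If $f$ is continuous with $q$ turning points, then every $K$-epoch fit has at most $q/2$ misdirected jumps. For each $w\ge1$, equality is attained with $q=2w$ by a maximum likelihood fit to unfolded data with $K=3w+1$ and $n=2K$.*

So no jump is misdirected when $q\le1$, while two turning points already permit a spurious reversal.

### 2.3. Monotone histories

**Theorem 5 (Existence and interlacing).** *Let $f$ be monotone and not in $\mathcal M_K$. Then a maximum likelihood fit exists, and every such fit has exactly $K$ epochs.*

*If $f$ is nondecreasing, every $K$-epoch fit $g$ satisfies*
$$h(s_j)<y_j<h(s_{j-1}-),\qquad 1\le j\le K, \tag{1}$$
*for $h=f$, and for every other nondecreasing $h\neq g$ with $x(h)=x(f)$. The inequalities are reversed in the nonincreasing case. In particular, $g$ is monotone and its levels lie strictly between $\inf f$ and $\sup f$.*

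Thus the runaway behavior described in [13] does not affect the global optimum for the exact spectrum of a monotone history. Our main results use the following condition.

**(M)** *$f$ is monotone, is continuously differentiable on some interval $[0,T]$, and has $f'(0)\neq0$.*

This is equivalent to the same condition on $\eta$. It holds, for example, for exponential or generalized-exponential growth that starts from a constant ancestral size and continues to the present. Let $\mathcal C$ be the set of functions $h$ that are monotone in the same direction as $f$ and satisfy $c_m(h)=c_m(f)$ for all $m\in\Lambda$. These have the same spectrum as $f$ at every sample size.

**Theorem 6 (The phantom staircase).** *Assume (M). There is a step function $g_\infty\in\mathcal C$, depending only on $f$ and $d$, with infinitely many change points $\tau_1>\tau_2>\cdots\to0$, such that:*

(a) *For any sample sizes $n_K$ with $p\ge2K-1$, and any maximum likelihood fits $g_K\in\mathcal M_K$, the $j$th change point and $j$th level of $g_K$ converge to those of $g_\infty$, for every $j$. In particular, $g_K\to g_\infty\ne f$ almost everywhere.*

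(b) *Every $K$-epoch fit, at every sample size with $p\ge2K-1$, has $s_j<\tau_j$ for $1\le j<K$.*

(c) *No member of $\mathcal C$ has smaller total variation than $g_\infty$.*

**Theorem 7 (Universal spacing).** *Assume (M), and let $\Delta_j$ be the absolute size of the jump of $g_\infty$ at $\tau_j$. Put $\ell=2d^2/\pi$. Then, as $j\to\infty$,*
$$\frac1{\tau_{j+1}}-\frac1{\tau_j}\to\ell,\qquad \frac{\Delta_j}{\tau_j^2}\to\ell\,|f'(0)| .$$
*The calendar dates $t_j=\int_0^{\tau_j}g_\infty$ therefore satisfy*
$$t_j\sim\frac{\pi\,\eta(0)}{2d^2j}.$$

### 2.4. Folded and masked spectra

Folding doubles the sufficient sample size in [2]. Its effect on the staircase is larger. By Theorem 7, the number of change points older than $\varepsilon$ is asymptotic to $\pi/(2\varepsilon)$ for unfolded data and to $\pi/(8\varepsilon)$ for folded data.

Singletons or other entries are often discarded in practice. The proof of Lemma 1 applies to any subfamily of the $k_b$. Hence Theorem 2, Corollary 3, the bound in Theorem 4, and Theorem 5 remain valid when the likelihood uses any $2K-1$ or more entries.

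### 2.5. The counterexample of Myers, Fefferman and Patterson

The invisible perturbation in [11] is built from $\cos(\pi^2/\tau)$, whose period in $1/\tau$ is $2/\pi$. This is exactly the unfolded spacing in Theorem 7. A model with $K$ epochs excludes such oscillations for each fixed $K$. Under (M), however, maximum likelihood generates one as $K$ grows, namely $g_\infty-f$.

## 3. Proofs

We use two classical facts. If $Q$ is tridiagonal with positive off-diagonal entries, then all minors of $e^{\tau Q}$ are positive for $\tau>0$ [8, 16]. If all minors of a matrix $A$ are positive, then $S^+(Av)\le S^-(v)$ for $v\neq0$ [12, Chapter 3].

**Proof of Lemma 1.** We use the Moran representation of the SFS, as in [7]. Take $n$ individuals, and let each replace each other at rate $1/2$. Their genealogy is the $n$-coalescent. The number of descendants of a given individual moves from $b$ to each of $b\pm1$ at rate $b(n-b)/2$. The folded count $\min(b,n-b)$ is also a birth–death chain. So in both cases
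$$k_b(\tau)=n\,(e^{\tau Q})_{1b},$$
where $Q$ is $p\times p$ and tridiagonal with positive off-diagonal entries.

(a) Put $v(\tau)=e^{\tau Q}r$, so that $\sum r_bk_b=nv_1$. If $v_1$ has a zero of order $\mu$ at $\tau$, then $v'=Qv$ gives $v_1=\dots=v_\mu=0$ there. Since $v(\tau)\ne0$, it follows that
$$S^-(v(\tau))\le S^+(v(\tau))-\mu .$$
Also $S^+(v(\tau'))\le S^-(v(\tau))$ whenever $\tau'>\tau\ge0$. Applying these inequalities at successive zeros proves (a). This counting argument goes back to [16].

(b) By (a), $\det[k_{b_i}(\tau_j)]\ne0$ for all $b_1<\dots<b_l$ and $0<\tau_1<\dots<\tau_l$. For fixed $b_i$ its sign is constant, by connectedness. The sign is positive, because $k_b(\tau)\sim C_b\tau^{b-1}$ with $C_b>0$ as $\tau\to0$, and generalized Vandermonde determinants are positive.

We may assume $\sigma(h)=q<p$. Write $h=\pm\sum_{i=0}^q(-1)^ih_i$, where the $h_i\ge0$ are nonzero and supported on consecutive intervals. By multilinearity, all minors of the $p\times(q+1)$ matrix $[x_b(h_i)]$ are positive. Hence $S^-(x(h))\le q$. The columns are independent, so $x(h)\neq0$. ∎

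For a history $g$, define
$$r_b=\frac{x_b(f)}{x_b(g)}-1,\qquad \Phi=\sum_br_bk_b .$$
The vector $r$ has the same signs as $x(f-g)$, and
$$\frac{\partial D}{\partial y_j}=-\int_{I_j}\Phi,\qquad \frac{\partial D}{\partial s_j}=(y_j-y_{j+1})\Phi(s_j). \tag{2}$$

**Proof of Theorem 2.** If $r=0$, then $x(h-g)=0$, and Lemma 1(b) gives $\sigma(h-g)\ge p\ge2K-1$.

Suppose $r\ne0$. By (2), $\Phi$ vanishes at the $K-1$ change points and at an interior point of each of the $K$ epochs. Both parts of Lemma 1 now give
$$2K-1\le S^-(r)=S^-(x(h-g))\le\sigma(h-g).\qquad ∎$$

**Proof of Corollary 3.** Let $g$ be a local minimizer, and note that $\sigma(f-g)\le2K-2$. If adjacent levels are distinct, Theorem 2 gives $g=f$.

If $y_j=y_{j+1}$, then moving $s_j$ slightly leaves $g$ unchanged and gives another local minimizer. By (2), $\int_s^{s_{j-1}}\Phi=0$ for all $s$ near $s_j$. So $\Phi$ vanishes on an interval. Lemma 1(a) gives $r=0$, and Lemma 1(b) gives $g=f$. ∎

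We shall repeatedly use the following identity for $h$ of bounded variation:
$$\lambda_mc_m(h)=h(0)+\int_{(0,\infty)}e^{-\lambda_m\tau}\,dh(\tau). \tag{3}$$

**Proof of Theorem 4.** Suppose $w$ jumps are misdirected. Follow the graph of $f-g$, joining its jumps by vertical segments. Without the jumps, this path would consist of $q+1$ monotone runs. A misdirected jump moves $f-g$ in the direction in which $f$ is already moving, so it adds no run. Any other jump adds at most two. Each run accounts for at most one sign change, so Theorem 2 gives
$$2K-1\le q+1+2(K-1-w).$$
Thus $w\le q/2$.

For sharpness, let $K=3w+1$, and start with the point masses $\mu_i=\delta_i$ for $0\le i\le2K-1=6w+1$. Consider the matrix $[\int e^{-\lambda_m\tau}d\mu_i]$ with $2\le m\le2K$. Its maximal minors are nonzero and have a common sign. So it has a null vector $(a_i)$ with $(-1)^ia_i>0$. This remains true after small perturbations of the $\mu_i$.

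Keep $\mu_0$, and keep the $\mu_i$ with $i\equiv2,3,4\pmod 6$. Call the latter set of indices $G$. For $i=6,12,\dots,6w$, replace $\mu_i$ by a nearby probability measure with a positive density on $(i-\frac12,i+\frac12)$. Replace each remaining $\mu_i$ in the same way, using the component containing $i$ of the complement in $(0,\infty)$ of these $w$ intervals. Set
$$df=\sum_{i\ge1,\ i\notin G}a_i\mu_i,\qquad dg=-\sum_{i\in G}a_i\delta_i,\qquad f(0)-g(0)=a_0,$$
with $f(0)$ large enough that both functions are histories.

By (3), $x(f)=x(g)$ at $n=2K$, so $g$ is a maximum likelihood fit with $K$ epochs. The history $f$ increases on the $w$ short intervals and decreases elsewhere, so it has $2w$ turning points. The $w$ jumps of $g$ at $i\equiv3\pmod6$ are upward and hence misdirected. ∎

**From now on $f$ is nondecreasing.** The nonincreasing case is symmetric.

**Proof of Theorem 5.** Let $g$ and $h$ be as in (1). On each epoch $h-g$ is nondecreasing. To have $2K-1$ sign changes, it must therefore take first a negative and then a positive value on every epoch. This is (1).

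For existence, fix $0<A<\inf f$ and $B>\sup f$. Minimize $D$ over the members of $\mathcal M_K$ with levels in $[A,B]$. A minimizer $g$ exists by compactness and dominated convergence, if change points are allowed to merge or to reach $0$ or $\infty$. Suppose $g$ has $K'\le K$ epochs, of which $e$ are *saturated*, meaning that their level is $A$ or $B$. Since $f-g$ has a constant sign on a saturated epoch,
$$\sigma(f-g)\le Z:=2K'-1-e .$$
We claim that $K'=K$ and $e=0$. If $r=0$, this follows from Lemma 1(b). So let $r\ne0$.

By (2), $\Phi$ vanishes at each change point and inside each unsaturated epoch. This gives $Z$ zeros. By Lemma 1, there are no others, all are simple, and $\sigma(f-g)=Z$. Thus $\Phi$ and $f-g$ both change sign at each change point and once inside each unsaturated epoch. So there is $\kappa\in\{1,-1\}$ with the following properties:

- On each saturated epoch, $\kappa\Phi(f-g)>0$.
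- On each unsaturated epoch $I$, the function $\kappa\Phi$ passes from negative to positive at a point $z$.

In the second case $\int_I\Phi=0$, so
$$\kappa\int_I\Phi\,(f-g)=\kappa\int_I\Phi\,(f-f(z))\ge0 .$$
On the other hand,
$$\int_0^\infty\Phi\,(f-g)=\sum_b \frac{x_b(f-g)^2}{x_b(g)}>0 .$$
Hence $\kappa=1$. By (2), moving a saturated level toward $f$ would then decrease $D$. Therefore $e=0$.

If $K'<K$, we could split an epoch $I_j$ at any interior point $s$ and vary the level on one side. This would force $\int_s^{s_{j-1}}\Phi=0$ for all such $s$, contradicting Lemma 1(a). The claim follows.

So every constrained minimizer is a $K$-epoch fit. By (1), its levels lie between $\inf f$ and $\sup f$. The constrained minimum is therefore independent of $A$ and $B$, and it is the global minimum. ∎

For the rest of this section assume (M), and shrink $T$ so that $f'>0$ on $[0,T]$. Letting $m\to\infty$ in (3) shows that $h(0)=f(0)$ for every $h\in\mathcal C$. No member of $\mathcal C$ is a step function with finitely many steps: its difference from $f$ would be nonzero with finitely many sign changes, contradicting Lemma 1(b) for large $n$. Consequently, **(1) holds for every fit and every $h\in\mathcal C$.**

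The next lemma collects two estimates from Müntz theory. It uses Schwartz's theorem [15]: if the exponents $\lambda_m$ are distinct and positive with $\sum1/\lambda_m<\infty$, then for each $T>0$ the norms of $L^2(0,T)$ and $L^2(0,\infty)$ are equivalent on the span of the $e^{-\lambda_m\tau}$.

**Lemma 8.**

(a) *For each $\kappa<\pi/d$ there is a constant $C$ such that, for all $z>0$,*
$$\prod_{m\in\Lambda}\frac{|z-\lambda_m|}{z+\lambda_m}\le Ce^{-\kappa\sqrt{2z}} .$$

(b) *For each $T>0$ there is a constant $C$ with the following property. If $\|a\|:=\sum_{m\in\Lambda}|a_m|m^3e^{\pi m/d}$ is finite, then there is $\rho\in L^\infty(0,T)$ with*
$$\int_0^T\rho(\tau)e^{-\lambda_m\tau}d\tau=a_m\quad(m\in\Lambda),\qquad \|\rho\|_\infty\le C\|a\| .$$

**Proof.** For $t\ge1$ put
$$G_z(t)=\log\frac{2z+t(t-1)}{|2z-t(t-1)|}\ge0,$$
and recall that $\int_0^\infty\log\frac{1+v^2}{|1-v^2|}\,dv=\pi$. Fatou's lemma, applied to Riemann sums in $v=t/\sqrt{2z}$, gives
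$$\liminf_{z\to\infty}\frac d{\sqrt{2z}}\sum_{m\in\Lambda}G_z(m)\ge\pi .$$
This proves (a).

For (b), take $z=\lambda_m$. Then $G_z$ increases on $[1,m)$ and decreases on $(m,\infty)$. It is at most $\log\frac{1+v^2}{|1-v^2|}$ with $v=(t-\frac12)/(m-\frac12)$. Hence
$$d\sum_{k\in\Lambda\setminus\{m\}}G_z(k)\le\int_1^\infty G_z\le\pi m .$$
By the classical Gram determinant formula [4], the distance in $L^2(0,\infty)$ from $e^{-\lambda_m\tau}$ to the span of the other exponentials is
$$(2\lambda_m)^{-1/2}\prod_{k\in\Lambda\setminus\{m\}}\frac{|\lambda_k-\lambda_m|}{\lambda_k+\lambda_m}\ \ge\ (2\lambda_m)^{-1/2}e^{-\pi m/d}.$$

Let $P=\sum b_me^{-\lambda_m\tau}$ be a finite sum. The function $\int_\tau^{\tau+T/2}P$ has coefficients $b_m(1-e^{-\lambda_mT/2})/\lambda_m$, and it is bounded by $\|P\|_{L^1(0,T)}$ on $(0,T/2)$. Schwartz's theorem and the distance bound give
$$|b_m|\le Cm^3e^{\pi m/d}\|P\|_{L^1(0,T)} .$$
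So the functional $P\mapsto\sum a_mb_m$ has norm at most $C\|a\|$ for the norm of $L^1(0,T)$. The Hahn–Banach theorem provides $\rho$. ∎

We next show that members of $\mathcal C$ can have large jumps. Define
$$J(s)=\sup_{h\in\mathcal C}\,[h(s)-h(s-)].$$

**Lemma 9.**

(a) *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $J(s)\ge c_\varepsilon e^s$ for all $s\ge\varepsilon$.*

(b) $\liminf_{s\to0}J(s)/s^2\ge\ell f'(0)$.

**Proof.** (a) Apply Lemma 8(b) with $a_m=e^{-\lambda_ms}$. This gives $\|\rho\|_\infty\le C_\varepsilon e^{-s}$ for $s\ge\varepsilon$. The measure $df+\theta(\delta_s-\rho\,d\tau)$ is nonnegative for $\theta=e^s\min_{[0,T]}f'/C_\varepsilon$. By (3), it defines a member of $\mathcal C$.

(b) Fix $0<\alpha<\ell$ and $0<\theta<\theta'<1$. Shrink $T$ so that $f'\ge\theta'f'(0)$ on $[0,T]$. Put $U=1/s>1/T$, and consider the signed measure on $u>0$ given by
$$\mu_U(du)=\theta f'(0)\,\frac{e^{1-u/U}}{Uu}\Big(\alpha\sum_{k\in\mathbb Z}\delta_{U+k\alpha}(du)-du\Big).$$
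The constants below do not depend on $U$ or $m$.

Let $F(u)=u^{-1}e^{-u/U-\lambda_m/u}$ for $u>0$, and $F(u)=0$ otherwise. This is a Schwartz function. Rotating the contour through the angle $\mp\pi/4$ gives, for $|\omega|\ge2\pi/\alpha$,
$$\Big|\int F(u)e^{-i\omega u}du\Big|\le\int_0^\infty e^{-(|\omega|v+\lambda_m/v)/\sqrt2}\,\frac{dv}v\le Ce^{-\sqrt{2\lambda_m|\omega|}} .$$
In the Poisson summation formula for $\alpha\sum_kF(U+k\alpha)$, the zero frequency cancels $\int F$. Since $\sqrt{2\lambda_m}\ge m-1$, we obtain
$$\Big|\int e^{-\lambda_m/u}\,d\mu_U\Big|\le\frac CU\,e^{-(m-1)\sqrt{2\pi/\alpha}} .$$
The range $u\le1/T$ contributes at most $CU^{-1}e^{-\lambda_mT/2}$ to this integral.

Let $\nu_U$ be the image under $\tau=1/u$ of the restriction of $\mu_U$ to $u>1/T$. It is a finite measure on $(0,T)$. Because $\sqrt{2\pi/\alpha}>\sqrt{2\pi/\ell}=\pi/d$, its moments $a_m=\int e^{-\lambda_m\tau}d\nu_U$ satisfy $\|a\|=O(1/U)$. Lemma 8(b) gives a function $\rho$ with the same moments and $\|\rho\|_\infty=O(1/U)$.

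With respect to $d\tau$, the negative part of $\nu_U$ has density
$$\theta f'(0)\,(u/U)\,e^{1-u/U}\le\theta f'(0).$$
So $df+\nu_U-\rho\,d\tau\ge0$ for large $U$, and by (3) this measure defines a member of $\mathcal C$. Its atom at $s$ has mass $\theta\alpha f'(0)s^2$. Now let $\theta\uparrow1$ and $\alpha\uparrow\ell$. ∎

**Proof of Theorem 6.** Let $V=f(\infty)-f(0)$, and write $s_{K,j}$ and $y_{K,j}$ for the parameters of $g_K$. We use the elementary inequalities
$$\frac{(a-b)^2}{2(a+b)}\le a\log\frac ab-a+b\le\frac{(a-b)^2}b,\qquad a,b>0. \tag{4}$$

*Step 1: $D(g_K)=O(1/K)$, uniformly in the sample size.* Round $f$ down to the grid $f(0)+iV/K$, $0\le i<K$. This gives $g\in\mathcal M_K$ with $|f-g|\le\min(V/K,C\tau)$.

Let $A(\tau)$ be the number of ancestral lineages. By Jensen's inequality, $(\mathbb EA)'\le-\mathbb EA\,(\mathbb EA-1)/2$. Therefore
$$\sum_bk_b(\tau)\le2(\mathbb EA(\tau)-1)\le\frac2{e^{\tau/2}-1}.$$
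Since $|x_b(f-g)|/x_b(g)\le V/(K\inf f)$, inequality (4) gives
$$D(g_K)\le D(g)\le\frac{V}{K\inf f}\int_0^\infty\frac{2C\tau}{e^{\tau/2}-1}\,d\tau=O(1/K).$$

*Step 2: $c_m(g_K)\to c_m(f)$ for each $m\in\Lambda$.* The spectrum at sample size $m\le n_K$ is obtained from that at size $n=n_K$ by subsampling. A site with count $b$ is polymorphic in the subsample with probability at most $mb/n$. Also $x_b(f)$ and $x_b(g_K)$ are at most $4\sup f/b$, because $\int k_{n,b}=2/b$. By the Cauchy–Schwarz inequality and (4), each entry of the size-$m$ spectrum of $f-g_K$ has absolute value at most
$$m\sum_b\frac bn\,|x_b(f-g_K)|\le Cm\sqrt{D(g_K)} .$$
This tends to zero, and the size-$m$ spectrum determines $c_m$ linearly.

*Step 3: subsequential limits are staircases.* By (1), $y_{K,j}>h(s_{K,j})$ and $y_{K,j+1}<h(s_{K,j}-)$ for every $h\in\mathcal C$. Hence
$$y_{K,j}-y_{K,j+1}\ge J(s_{K,j}). \tag{5}$$
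The jumps of $g_K$ sum to at most $V$. By Lemma 9(a), its change points are uniformly bounded, and at most $V/c_\varepsilon$ of them lie in $[\varepsilon,\infty)$.

Every subsequence therefore has a further subsequence along which $s_{K,j}\to s_j^*$ and $y_{K,j}\to y_j^*$ for all $j$, with $s_j^*\downarrow0$. Along it, $g_K$ converges almost everywhere to a nondecreasing step function $g$ whose change points are among the $s_j^*$. By Step 2, $g\in\mathcal C$. So $g$ has infinitely many change points $\tau_1>\tau_2>\cdots$, and $\tau_j\le s_j^*$.

Now apply (1) with $h=g$ to an arbitrary fit. It shows that $g$ jumps in the interior of every epoch of that fit. Counting from the oldest epoch gives
$$s_j<\tau_j\qquad(1\le j<K). \tag{6}$$
In particular $s_j^*=\tau_j$, and the $y_j^*$ are the levels of $g$.

*Step 4: the limit is unique.* Let $\bar g$ be another such limit, possibly for other sample sizes and other maximizers. Denote its change points by $\bar\tau_j$ and its levels by $\bar y_j$, and put $\bar\tau_0=\infty$. Applying (6) and (1) with $\bar g$ gives
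$$s_{K,j}<\bar\tau_j,\qquad y_{K,j}<\bar g(s_{K,j-1}-)\le\bar g(\bar\tau_{j-1}-)=\bar y_j .$$
In the limit, $\tau_j\le\bar\tau_j$ and $y_j^*\le\bar y_j$. By symmetry, $g=\bar g$. Call this function $g_\infty$. It differs from $f$, which is strictly increasing on $[0,T]$. This proves (a), and (6) is (b).

Finally, (1) gives $y_{K,1}<h(\infty)$ for all $h\in\mathcal C$. Thus $g_\infty(\infty)\le h(\infty)$. Since $g_\infty(0)=h(0)$, part (c) follows. ∎

To prove Theorem 7, we need to know that the members of $\mathcal C$ agree at low frequencies. Put $\Omega=\pi^2/d^2=2\pi/\ell$. Let $\mathcal P$ be the set of real functions of the form
$$\varphi(x)=\int\psi(\omega)e^{-i\omega x}d\omega,\qquad \psi\in C_c^\infty(-\Omega,\Omega).$$

**Lemma 10.** *For $h\in\mathcal C$ and $\varphi\in\mathcal P$,*
$$\lim_{U\to\infty}U^{3/2}\int\tau^{-1/2}\varphi(1/\tau-U)\,dh(\tau)=f'(0)\int_{\mathbb R}\varphi .$$

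**Proof.** For $h=f$, the range $\tau>T$ is negligible because $\varphi$ decays rapidly. The remaining part is
$$\int_{1/T}^\infty(U/u)^{3/2}f'(1/u)\,\varphi(u-U)\,du,$$
which has the stated limit by dominated convergence.

For general $h$, let $\nu=dh-df$ and $L(z)=\int e^{-z\tau}d\nu$. The function $L$ is bounded and holomorphic for $\operatorname{Re}z>0$. By (3), it vanishes at $\lambda_m$ for all $m\in\Lambda$. Dividing by the Blaschke product and using Lemma 8(a) gives $|L(a^2/2)|\le C_\kappa e^{-\kappa a}$ for $a>0$ and every $\kappa<\pi/d$. Therefore
$$H(x)=\int_0^\infty L(a^2/2)\cos(ax)\,da$$
is even and holomorphic in the strip $|\operatorname{Im}x|<\pi/d$.

For real $x>0$, insert a factor $e^{-ta^2/2}$, apply Fubini's theorem, and let $t\downarrow0$. This gives
$$H(x)=\sqrt{\pi/2}\;M(x^2/2),\qquad M(z):=\int\tau^{-1/2}e^{-z/\tau}d\nu(\tau).$$
The function $M$ is holomorphic for $\operatorname{Re}z>0$. The identity continues it to the region $|\operatorname{Im}\sqrt{2z}|<\pi/d$, which contains the segment $\{i\omega:|\omega|<\Omega\}$.

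For $t>0$, Fubini's theorem gives
$$\int\tau^{-1/2}e^{-t/\tau}\varphi(1/\tau-U)\,d\nu=\int\psi(\omega)M(t+i\omega)e^{i\omega U}d\omega .$$
Let $t\downarrow0$. The right side becomes the Fourier transform of the smooth, compactly supported function $\psi(\omega)M(i\omega)$. It is therefore $O(U^{-2})$, and the lemma follows. ∎

**Proof of Theorem 7.** Put $u_j=1/\tau_j$ and $a_j=\Delta_ju_j^2/f'(0)$. Letting $K\to\infty$ in (5) and using Lemma 9(b) gives
$$\liminf_{j\to\infty}a_j\ge\ell. \tag{7}$$
Lemma 10 with $h=g_\infty$ says that, for every $\varphi\in\mathcal P$,
$$\sum_ia_i(U/u_i)^{3/2}\varphi(u_i-U)\to\int\varphi\qquad(U\to\infty). \tag{8}$$

For even real $\beta\in C_c^\infty(-\Omega/2,\Omega/2)$, write $\hat\beta(x)=\int\beta(\omega)\cos(\omega x)\,d\omega$. Then $\hat\beta^2$ is a nonnegative member of $\mathcal P$. As $\beta$ approaches the constant $1/\Omega$ in $L^2(-\Omega/2,\Omega/2)$, the function $\hat\beta^2$ converges uniformly and in $L^1$ to the Fejér kernel
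$$E(x)=\Big(\frac{\sin(\pi x/\ell)}{\pi x/\ell}\Big)^2,\qquad \int E=\ell .$$

Take $U=u_j$ and $\varphi=\hat\beta^2$ in (8). Keeping only the term $i=j$ gives $\limsup a_j\le\ell$. With (7), this proves $a_j\to\ell$, which is the assertion about $\Delta_j$.

Suppose $u_{j+1}-u_j\to x\in[0,\ell)$ along a subsequence. Keeping the terms $i=j$ and $i=j+1$ gives $\ell(1+E(x))\le\ell$. This is impossible because $E(x)>0$. Hence $\liminf(u_{j+1}-u_j)\ge\ell$.

Now let $a>\ell/2=\pi/\Omega$. The first Dirichlet eigenvalue of an interval of length $\Omega$ is $(\pi/\Omega)^2$, with an even eigenfunction. So we can choose $\beta$ with $a^2\int\beta^2>\int\beta'^2$. The function $\varphi(x)=(a^2-x^2)\hat\beta(x)^2$ belongs to $\mathcal P$ and is nonpositive outside $(-a,a)$. By Plancherel's theorem, $\int\varphi>0$. If $u_{j+1}-u_j\ge2a$ infinitely often, taking $U$ at the midpoints of these gaps would contradict (8). Hence $u_{j+1}-u_j\to\ell$.

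It follows that $\tau_j\sim1/(\ell j)$. Since $g_\infty(0)=f(0)=\eta(0)$, we obtain $t_j\sim\eta(0)/(\ell j)$. ∎

## 4. Discussion

It is natural to trust an inferred demographic event if its date and magnitude remain stable when more individuals are sequenced and more epochs are allowed. Theorem 6 shows that this criterion can fail even with perfect data and exact optimization. For a history satisfying (M), every jump of the staircase passes the test, although the true history may be smooth. A goodness-of-fit test based on the expected SFS cannot help, because the staircase has the same spectrum as the truth at every sample size.

The fits nevertheless carry exact information. For a monotone history, (1) brackets the true size at each fitted change point between the two adjacent fitted levels. For a continuous history with few turning points, Theorem 4 limits the number of changes in the wrong direction. Both statements compare histories in coalescent time, and the fit and the truth convert this to calendar time differently.

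Several questions remain open. We have not treated sampling noise, which determines how many steps of the staircase a finite genome would show. We have proved convergence for global maximizers of the likelihood; for other stationary points we have only the interlacing inequalities and the bound in Theorem 6(b). Finally, we do not know whether fits converge when the truth is not monotone, or whether piecewise-exponential fits have a phantom limit of their own.
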